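# Identification of Causal Effects Within Principal Strata When the Auxiliary Variable Shifts and Rescales the Outcome

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal effects within principal strata are often identified through an auxiliary variable that predicts the strata and is independent of the outcome given them. We relax this exclusion restriction. The auxiliary variable may change the location and the scale of the outcome through two unknown functions, and the outcome distributions within strata are not modeled. We assume that the distribution of the strata given the auxiliary variable is identified and satisfies an overlap condition, and that the outcome is non-degenerate with an exponential moment.

If the missing intermediate variable has $K$ values, then $2K$ auxiliary categories identify the principal causal effects for almost all stratum proportions. With fewer categories, identification fails for almost all proportions and some outcome distributions. The effects are also identified if the missing variable follows a Poisson model, or an exponential family with a bounded one-to-one sufficient statistic, whose parameter ranges over an open convex set. If it is Normal with constant variance and a mean ranging over an interval, at most one scalar is unidentified. We give the exact identified set, which is a single point unless the characteristic function of the outcome decays at a Gaussian rate. The results for a continuous auxiliary variable rest on a rigidity theorem for families that are entire functions of their parameter. We show that its conclusion fails for $t$ and Logistic strata.

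## 1 Introduction

Principal stratification classifies units by the potential values of an intermediate variable under treatment and control (Frangakis and Rubin, 2002). The average effects within these classes, the principal causal effects (PCEs), are the targets in studies of noncompliance, truncation by death and surrogate endpoints. Each unit reveals only one of the two potential values, so the outcome distribution in each arm is a mixture over latent strata.

One way to separate the mixture is principal ignorability, under which the strata do not predict the outcome given covariates (Ding and Lu, 2017). A second is auxiliary independence, under which a baseline variable $W$ does not predict the outcome given the strata. Examples of $W$ are the immune response to an unrelated vaccine (Follmann, 2006), a baseline measure of health (Ding et al., 2011), and the label of a trial (Jiang et al., 2016). Jiang and Ding (2021) gave the general theory of both strategies. Under auxiliary independence, they identified the PCEs without an outcome model whenever the distributions of the missing intermediate variable given $W$ form a complete family.

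The weak point of this strategy is that $W$ may well affect the outcome. Jiang and Ding (2021, Section 3.4) took the view that $W$ is of no use for non-parametric or semi-parametric identification once both independence assumptions fail. They turned to models that are linear in the strata and in specified functions of $W$. Other work uses parametric or no-interaction outcome models (Ding et al., 2011; Wang et al., 2017), informative priors (Zigler and Belin, 2012), or restrictions on how the PCEs vary across sites (Yuan et al., 2019). Wu and Antonelli (2024) showed that even a linear Normal model gives only an interval when the covariates affect the outcome. Wu and Mao (2025) used a different invariance assumption that links the two arms, and Chen et al. (2026) derived sensitivity bounds.

This paper shows that an outcome model is not needed if $W$ acts on the outcome only through its location and scale. The two direct effects are arbitrary unknown functions of $W$. The outcome distribution is an arbitrary unknown function of the stratum. Under overlap and moment conditions on the observed distribution, we obtain four results.

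1. For a missing intermediate variable with $K$ values and generic stratum proportions, $2K$ is the exact number of auxiliary categories needed to identify the PCEs for all outcome distributions. Under auxiliary independence the number is $K$.
2. Suppose the strata follow a family that is an entire function of its parameter, with growth exponent $\gamma$, and the parameter ranges over an open convex set. Then the location effect is identified up to a polynomial of degree less than $\gamma$ in that parameter. This gives point identification for Poisson models and for exponential families with a bounded one-to-one sufficient statistic.
3. For Normal strata with constant variance, the ambiguity is at most one scalar. The failure known for the linear Normal model is therefore the only one in the non-parametric model.
4. For a location effect and a class of bounded exponential families, only three conditional moments of the outcome need to be restricted.

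The closest work on mixtures is by Kitamura and Laage (2018), who identify finite mixtures of regressions with errors independent of the covariates. Their weights are unknown, and their basic results need regression functions that are not parallel. A pure location effect is the parallel case. We use instead the variation in known weights, and we allow a continuum of components.

Several ideas below have older sources. That higher moments and non-Normality can replace an instrument goes back to Geary (1942) and Reiersøl (1950). Schennach and Hu (2013) developed this for non-parametric regression with classical measurement error and independent additive errors. Growth arguments for entire characteristic functions go back to Marcinkiewicz (1939), and Gassiat et al. (2022) used them for deconvolution with unknown noise.

We write $A\perp\!\!\!\perp B\mid C$ for conditional independence. A family $\{P_w\}$ of distributions of $S$ given $W=w$ is *boundedly complete* if $\mathbb E\{f(S)\mid W\}=0$ almost surely, for bounded $f$, implies $f(S)=0$ almost surely. The letters $c$ and $C$ denote positive constants that may change from line to line. All proofs are in the appendices.

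## 2 Notation and Assumptions

Let $Z\in\{0,1\}$ be the treatment, $S$ the intermediate variable, $Y$ a real outcome and $W$ a pretreatment auxiliary variable. The potential values are $S_z$ and $Y_z$, with $\mathbb E|Y_z|<\infty$. We observe $(Z,W,S,Y)$, where $S=S_Z$ and $Y=Y_Z$. Other covariates are held fixed. The principal stratum is $U=(S_1,S_0)$, and the PCEs are
$$
\tau(u,w)=\mathbb E(Y_1-Y_0\mid U=u,W=w),\qquad \tau_u=\mathbb E(Y_1-Y_0\mid U=u).
$$
They are *identifiable* if they agree almost surely under all joint distributions that satisfy the stated assumptions and generate the observed distribution.

**Assumption 1.** $Z\perp\!\!\!\perp(Y_1,Y_0,S_1,S_0)\mid W$ and $0<\mathbb P(Z=1\mid W)<1$.

Auxiliary independence is the condition $Y_z\perp\!\!\!\perp W\mid U$. We replace it with the following.

**Assumption 2 (auxiliary independence up to location and scale).** For unknown measurable functions $h_z$ and $a_z>0$,
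$$
Y_z=h_z(S_z,W)+a_z(S_z,W)V_z,\qquad V_z\perp\!\!\!\perp W\mid U.
$$

Auxiliary independence is the case $h_z=0$, $a_z=1$. The distribution of $V_z$ given $U$ is unrestricted, so its mean, variance and shape may all differ across strata.

**Example 1.** In a multi-center trial, let $W$ be the center. Centers may differ in quality of care and in the calibration of the outcome measurement. Assumption 2 allows each center its own level and unit of measurement, related in any way to its stratum proportions. Applied to the logarithm of a positive outcome, it allows multiplicative center effects.

**Example 2.** The partially linear model $Y_0=\alpha S_1+h(W)+\epsilon$, with $\epsilon$ independent of $(U,W)$, satisfies Assumption 2 for $z=0$. So does the model in which $\alpha S_1$ is replaced by an unknown function and the distribution of $\epsilon$ depends on $U$.

Table 1 summarizes the results for a constant $S_0$. Section 4 treats a non-constant $S_0$.

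**Table 1.** Results under Assumptions 1–4. The last three rows also need Assumption 5.

| Distribution of $S_1$ given $W$ | Further condition | Conclusion | Result |
|---|---|---|---|
| $K$ categories | At least $2K$ categories of $W$, generic proportions | Identified | Theorem 1 |
| Poisson, or exponential family with a bounded one-to-one statistic | None | Identified | Corollary 1 |
| Normal with constant variance | None | At most one unidentified scalar | Theorem 3 |
| $t$ or Logistic location family | Outcome characteristic function does not decay exponentially | Identified; may fail otherwise | Theorem 2, Proposition 2 |

## 3 Constant control intermediate variable

**Assumption 3.** $S_0$ is constant.

This covers one-sided noncompliance, and vaccine trials with no immune response under placebo. The stratum is now $S_1$. The treated arm identifies the distribution of $(S_1,Y_1)$ given $W$. Throughout this section we therefore impose Assumption 2 only for $z=0$, and write it as
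$$
Y_0=h(W)+a(W)V,\qquad V\perp\!\!\!\perp W\mid S_1. \tag{1}
$$
Nothing is assumed about how $Y_1$ depends on $(S_1,W)$, so the PCEs may vary freely with $W$.

The data identify the distribution $P_w$ of $S_1$ given $W=w$ and the characteristic function
$$
\varphi(t\mid w)=\mathbb E(e^{itY}\mid Z=0,W=w).
$$
Our regularity conditions involve only these observed quantities.

**Assumption 4.** For all $w$ and $w'$:

(a) the distribution of $Y$ given $(Z=0,W=w)$ is non-degenerate and has a finite moment generating function near zero;

(b) the likelihood ratio $dP_{w'}/dP_w$ exists and has finite moments of all orders under $P_w$.

A *representation* consists of $h$, $a$ and a distribution of $V$ given $S_1$ for which (1) reproduces $\varphi(t\mid w)$. The first lemma disposes of the scale effect.

**Lemma 1.** Under Assumptions 1–4, any two representations $(h,a,V)$ and $(\tilde h,\tilde a,\tilde V)$ have a constant ratio $a/\tilde a$. Rescale $\tilde V$ so that $\tilde a=a$, and put $k=(h-\tilde h)/a$. Then
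$$
\mathbb E(e^{it\tilde V}\mid W=w)=e^{itk(w)}\,\mathbb E(e^{itV}\mid W=w)\qquad(t\in\mathbb R) \tag{2}
$$
for almost every $w$. If $k$ is constant and $\{P_w\}$ is boundedly complete, the two representations give the same distribution of $Y_0$ given $(S_1,W)$.

We call a function $k$ that arises in this way an *undetectable shift*. Both expectations in (2) are mixtures over the same $P_w$. The problem is thus to decide when a family of such mixtures can be translated, by an amount depending on $w$, into another family of such mixtures.

**Remark 1.** Some restriction like (1) is needed. If we assumed only $\mathbb E(Y_0\mid S_1,W)=m(S_1)+h(W)$, every integrable $m$ would match the observed means. If $W$ could apply an arbitrary monotone transformation to $V$, then any continuous distributions of $V$ given $S_1$ would fit the data, by matching quantiles.

### 3.1 A discrete intermediate variable

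**Theorem 1.** Suppose Assumptions 1–4 hold, $S_1\in\{1,\ldots,K\}$ with $K\ge2$, and $W$ has $L$ categories. Let $P$ be the $L\times K$ matrix with entries $\mathbb P(S_1=s\mid W=w)$, all positive.

(a) If $P$ has $3K-2$ rows of which any $K$ are linearly independent, the PCEs are identifiable.

(b) If $L\ge2K$, then for Lebesgue almost every $P$ the PCEs are identifiable, whatever the distribution of the outcome.

(c) If $L\le2K-1$, then for Lebesgue almost every $P$ there are two joint distributions that satisfy the assumptions with $a=1$, generate the same observed distribution, and have different values of $\tau_K$.

The exceptional set in (b) lies in the zero set of explicit determinants in $P$, listed in the proof. Parts (b) and (c) show that, in the worst case, the direct effects exactly double the number of categories required by Theorem 2 of Jiang and Ding (2021).

**Example 3.** Let $S_1\in\{0,1\}$, and suppose that four sites have distinct values of $p_w=\mathbb P(S_1=1\mid W=w)\in(0,1)$. Then Theorem 1(a) applies. With $a=1$ there is a closed form.

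Put $\Delta=\mathbb E(V\mid S_1=1)-\mathbb E(V\mid S_1=0)$. Every raw moment of $V$ given $W=w$ is linear in $p_w$. Hence the third central moment $\mu_3(w)$ of the control outcome is a cubic in $p_w$ with leading coefficient $2\Delta^3$. Therefore
$$
\Delta^3=\frac12\sum_{w=1}^4\frac{\mu_3(w)}{\prod_{w'\ne w}(p_w-p_{w'})},
$$
$$
\mathbb E(Y_0\mid S_1=s,W=w)=\mathbb E(Y\mid Z=0,W=w)+\Delta(s-p_w).
$$
When $\Delta\neq0$, the plug-in estimator is root-$n$ consistent by the delta method.

The counterexamples in Theorem 1(c) have exponential tails. Lighter tails remove the extra cost.

**Proposition 1.** Suppose Assumptions 1–4 hold, $\{P_w\}$ is boundedly complete, and each ratio $dP_{w'}/dP_w$ is bounded. Suppose $\mathbb E(e^{\lambda Y}\mid Z=0,W=w)$ is finite for all $w$ and all $\lambda>0$, or for all $w$ and all $\lambda<0$. Then the PCEs are identifiable.

In the setting of Theorem 1, the conditions on $\{P_w\}$ say only that $P$ has rank $K$.

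### 3.2 A general intermediate variable

With infinitely many strata, counting categories is no longer possible. We use instead the smoothness of $P_w$ in its parameter.

**Assumption 5.** There are an open convex set $\Theta\subset\mathbb R^d$, a function $\theta(w)\in\Theta$, a measure $\nu$, and non-negative functions $p_\theta$ with $0<\int p_\theta\,d\nu<\infty$, such that
$$
P_w(ds)\propto p_{\theta(w)}(s)\,\nu(ds).
$$
The support of $\theta(W)$ is the closure of $\Theta$. The map $\theta\mapsto p_\theta$ extends to a holomorphic map from a complex neighborhood of $\Theta$ into $L^1(\nu)$.

We say that the family *has growth $\gamma$*, for $\gamma\geq1$, if this map extends holomorphically to all of $\mathbb C^d$ with
$$
\int|p_z|\,d\nu\le C\exp(C|z|^\gamma).
$$
No smoothness is required of $\theta(w)$, $h(w)$ or $a(w)$, and $\Theta$ may be arbitrarily small.

**Example 4.** The following families satisfy Assumption 4(b) and the holomorphy condition.

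(i) The exponential family $p_\theta(s)=\exp\{\theta^\top T(s)\}$, with any finite $\nu$, has growth 1 if $T$ is bounded. It has growth 2 if $\int e^{c|T|^2}d\nu<\infty$ for some $c>0$. It is complete if $T$ is one-to-one (Lehmann and Romano, 2005, Theorem 4.3.1).

(ii) The Poisson family $p_\theta(s)=\theta^s/s!$ is complete and has growth 1.

(iii) Let $S_1=\theta(W)+\xi$ with $\xi\perp\!\!\!\perp W$, where $\xi$ is the sum of an $N(0,\sigma^2)$ variable and any independent variable. Then $\int|p_z|\,ds\le\exp\{(\operatorname{Im}z)^2/(2\sigma^2)\}$, so the family has growth 2. Its likelihood ratios are conditional expectations of Normal likelihood ratios, which gives Assumption 4(b).

(iv) Location families with $t$ or Logistic $\xi$ are holomorphic in a strip and have bounded likelihood ratios.

In (iii) and (iv), the family is boundedly complete if the characteristic function of $\xi$ has no real zeros. This follows from analyticity in $\theta$ and Wiener's Tauberian theorem.

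The next theorem is the main result.

**Theorem 2.** Suppose Assumptions 1–5 hold, and let $k$ be an undetectable shift.

(a) $k(w)=\kappa\{\theta(w)\}$ for a real-analytic function $\kappa$ on $\Theta$. If $\kappa$ is not constant, then for almost every $w$ there are $c,C>0$ such that
$$
|\varphi(t\mid w)|\le Ce^{-c|t|}\quad\text{for all }t. \tag{3}
$$

(b) If the family has growth $\gamma$, then $\kappa$ is a polynomial of degree strictly less than $\gamma$. If $\kappa$ is not constant, so that $\gamma>1$, then for almost every $w$ there are $c,C>0$ such that
$$
|\varphi(t\mid w)|\le C\exp\{-c|t|^{\gamma/(\gamma-1)}\}\quad\text{for all }t. \tag{4}
$$

(c) Let the family be boundedly complete. The PCEs are identifiable in each of the following cases: the family has growth 1; (3) fails for a set of $w$ of positive probability; or the family has growth $\gamma>1$ and (4) fails for such a set.

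Part (a) says that smoothly varying weights cannot move a rough feature of the outcome distribution. Part (b) is stronger, because its first conclusion needs no roughness. However smooth the outcome is, the unknown function $h$ contributes only finitely many unidentified parameters.

**Corollary 1.** Suppose Assumptions 1–5 hold, and $P_w$ is Poisson or belongs to an exponential family with a bounded one-to-one $T$, parameterized as in Example 4. Then the distribution of $Y_0$ given $(S_1,W)$, and hence the PCEs, are identifiable.

For bounded $T$, Corollary 1 recovers the conclusion of Theorem 4 of Jiang and Ding (2021) without auxiliary independence. It covers, for example, a biomarker on a bounded interval whose density is an exponential tilt $e^{\theta(w)s}$ of an unknown baseline density.

The polynomial conclusion in Theorem 2(b) does not extend to all analytic families.

**Proposition 2.** Under Assumptions 1 and 3, let $S_1=\theta(W)+\xi$, where $\xi\perp\!\!\!\perp W$ has a $t$ or Logistic distribution. Let $Y$ given $(Z=0,W)$ be standard Logistic. For every real $2\pi$-periodic trigonometric polynomial $\kappa$ and all small $\varepsilon>0$, the function $\varepsilon\kappa\{\theta(w)\}$ is an undetectable shift. It changes the PCEs unless $\kappa$ is constant.

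Thus completeness, which is enough under auxiliary independence, is not enough here. Normal and Logistic location families are both boundedly complete. The first leaves at most one unidentified direction, and the second can leave infinitely many.

### 3.3 A Normal intermediate variable

Now let
$$
S_1=\theta(W)+\xi,\qquad \xi\sim N(0,\sigma^2),\qquad\xi\perp\!\!\!\perp W, \tag{5}
$$
where $\theta(W)$ ranges over an open interval as in Assumption 5. This includes the bivariate Normal model for $(S_1,W)$ of Follmann (2006), with non-zero correlation.

Fix any representation, with PCEs $\tau(s,w)$, and a value $w_0$. Let $\chi(x,t)$ be the joint characteristic function of $(\xi,V)$ given $W=w_0$. Define the observed quantity
$$
\sigma_*^2(w)=\inf_{t\ne0}\frac{-2\log|\varphi(t\mid w)|}{t^2}\le\operatorname{var}(Y\mid Z=0,W=w).
$$

**Theorem 3.** Suppose Assumptions 1–5 and (5) hold.

(a) The identified set of the PCEs consists exactly of the functions
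$$
\tau(s,w)-\beta\,a(w)\{s-\theta(w)\},\qquad\beta\in\mathcal B,
$$
where $\mathcal B$ is the set of real $\beta$ for which $\chi(x,t)e^{-\beta\sigma^2xt}$ is a characteristic function.

(b) For almost every $w$, the diameter of $\mathcal B$ is at most $2\sigma_*(w)/\{\sigma a(w)\}$. In particular, the PCEs are identifiable if $\sigma_*(W)=0$ with positive probability.

(c) The bound in (b) is attained when $Y$ given $(Z=0,W)$ is Normal with constant variance.

The parameter $\beta$ changes the covariance of $S_1$ and $V$ given $W$ and no other joint cumulant. If $\sigma_*(w)>0$, the outcome has a density that extends to an entire function. So the PCEs are point identified if the control outcome given $W$ has an atom, is bounded on one side, or has a Laplace or Logistic distribution.

In case (c), the identified interval has the length that Wu and Antonelli (2024, Proposition 1) found within a linear Normal model. At these observed distributions, dropping linearity and the Normality of the errors does not enlarge it.

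**Corollary 2.** In the setting of Theorem 3, restrict the model by requiring $\operatorname{var}(V\mid S_1)$ to be an unknown constant. If $m(s)=\mathbb E(V\mid S_1=s)$ is not almost everywhere affine, the PCEs are identifiable.

Consider in particular $Y_0=m(S_1)+h(W)+\epsilon$, with $\epsilon$ independent of $(S_1,W)$ and with $m$, $h$ and the distribution of $\epsilon$ all unknown. Jiang and Ding (2021) expected that a nonlinear $m$ would require known error distributions. Under (5), the outcome error can be left unknown, and nonlinearity is itself sufficient. It cannot be dropped, because $m(s)=\alpha s$ and $m(s)=-\alpha s$ fit the same data after adjusting $h$.

### 3.4 Restricting only three moments

Model (1) restricts the whole distribution of $V$, whereas Example 3 used three moments. Three moments can also suffice for a continuous intermediate variable.

**Theorem 4.** Suppose Assumptions 1, 3 and 5 hold with $p_\theta(s)=e^{\theta T(s)}$, where $T$ is real, bounded and one-to-one. Suppose all complex zeros of $M(z)=\int e^{zT}d\nu$ are simple. In place of Assumptions 2 and 4, assume
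$$
Y_0=h(W)+V,\qquad\mathbb E(V^j\mid S_1,W)=m_j(S_1)\quad(j=1,2,3),
$$
where $h$ is unknown and the $m_j$ are unknown bounded functions. Then the PCEs are identifiable.

The condition on $M$ concerns the treated arm only. It holds, for instance, if $T(s)=s$ and $\nu$ is uniform on $[0,1]$, since then $M(z)=(e^z-1)/z$. The proof uses only the first three moments of the control outcome given $W$.

## 4 Non-constant control intermediate variable

Without Assumption 3, we suppose that $\mathbb P(S_1,S_0\mid W)$ is identified, for example by monotonicity or a specified copula. Jiang and Ding (2021, Section 4) make the same assumption. In arm $z$, the variable $S_z$ is observed and $S_{1-z}$ is missing. By the *$(z,s)$ problem* we mean the problem of Section 3 in the subpopulation with $S_z=s$, with $(S_{1-z},Y_z)$ in place of $(S_1,Y_0)$.

**Theorem 5.** Suppose Assumption 1 holds, Assumption 2 holds for $z=0,1$, and $\mathbb P(S_1,S_0\mid W)$ is identified. Suppose that for each $z$ and almost every $s$, one of the following holds:

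(a) $S_{1-z}$ is constant given $S_z=s$;

(b) the $(z,s)$ problem satisfies the conditions for point identification in Theorem 1, Proposition 1, Theorem 2(c) or Theorem 3(b).

Then the PCEs are identifiable.

In the next two corollaries, Assumptions 1 and 2 hold for both arms, and each distribution of $Y$ given $(Z,S,W)$ satisfies the conditions in Assumption 4(a).

**Corollary 3.** Let $S$ be binary with $S_1\ge S_0$. Let $W$ have finitely many categories, each containing all three strata. If each of
$$
\frac{\mathbb P(S=1\mid Z=0,W=w)}{\mathbb P(S=1\mid Z=1,W=w)}\qquad\text{and}\qquad\frac{\mathbb P(S=0\mid Z=1,W=w)}{\mathbb P(S=0\mid Z=0,W=w)}
$$
takes at least four values, the PCEs are identifiable.

Under monotonicity, Jiang et al. (2016) need two trials with identical outcome distributions within strata. With four trials, each trial may have its own location and scale in every observed cell of $(Z,S)$. The trial-specific PCEs are then identified.

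**Corollary 4.** Let $(S_1,S_0)$ given $W$ be bivariate Normal with means $\mu_z(W)$, constant variances $\sigma_z^2$ and a known constant correlation $\rho\in(-1,1)$. For $z=0,1$, suppose that
$$
\mu_{1-z}(W)-\rho\,\sigma_{1-z}\,\mu_z(W)/\sigma_z
$$
ranges over an open interval as in Assumption 5. Then at most one scalar is unidentified in each $(z,s)$ problem. If no distribution of $Y$ given $(Z,S,W)$ has a density extending to an entire function, the PCEs are identifiable.

## 5 Discussion

### 5.1 Comparison with auxiliary independence

Under auxiliary independence and completeness, the mean of the outcome given $W$ already determines the PCEs. A direct effect of $W$ removes all the information in that mean. But a change in the stratum proportions also changes the shape of the outcome distribution, and a change of location or scale does not. Our results say when the shape is enough to separate the two. Whenever they give point identification of the representation, $h$ and $a$ are determined up to the normalization of $V$. The observed distribution then determines whether auxiliary independence holds within model (1).

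### 5.2 Limitations

Assumption 2 is weaker than auxiliary independence, but it remains a substantive restriction and depends on the scale chosen for the outcome. It adds nothing for a binary outcome. It also does not contain the parametric models of Jiang and Ding (2021) that restrict only conditional means. With a non-constant $S_0$, we still need the joint distribution of the strata.

These are identification results. Apart from Example 3, we give no estimators or rates. The scale effect is recovered by a tail argument, and Theorem 2 uses analytic continuation. With a continuous intermediate variable, estimation is already ill-posed under auxiliary independence. How much the direct effects add to that difficulty is open. The moment restrictions in Theorem 4 are a natural starting point.

# Supplementary Materials

For a representation, let $G(\cdot\mid s)$ be the distribution of $V$ given $S_1=s$, with characteristic function $\psi(t,s)$. Let $Q_w=\int G(\cdot\mid s)P_w(ds)$ be the distribution of $V$ given $W=w$. Tildes refer to a second representation. We restrict $w$ to a set $\mathcal W_0$ of probability one on which both reproduce the observed distribution.

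Every representation comes from a joint distribution that satisfies the assumptions. To construct one, keep the distribution of $(Z,W,S_1,Y_1)$ and draw $V$ from $G(\cdot\mid S_1)$, conditionally independently of the other variables.

## Appendix A: Proofs of the lemma and the theorems

### Proof of Lemma 1

The measure $\tilde Q_w$ is the image of $Q_w$ under the map
$$
A_w(v)=\{h(w)-\tilde h(w)+a(w)v\}/\tilde a(w).
$$
Fix $w,w'$ and $\alpha\in(0,1)$. By Hölder's inequality, Assumption 4(b) and $0\le G\le1$, every Borel set $E$ satisfies
$$
Q_{w'}(E)=\int G(E\mid s)\frac{dP_{w'}}{dP_w}\,dP_w\le C\Big\{\int G(E\mid s)^{1/\alpha}dP_w\Big\}^\alpha\le CQ_w(E)^\alpha.
$$
The same holds for $\tilde Q$, and with $w$ and $w'$ exchanged. With $A=A_{w'}^{-1}A_w$, it follows that
$$
Q_w(E)=\tilde Q_w(A_wE)\le C\tilde Q_{w'}(A_wE)^\alpha=CQ_{w'}(AE)^\alpha\le C'Q_w(AE)^{\alpha^2}. \tag{A1}
$$

Suppose that $a/\tilde a$ is not constant. Choose $w,w'$ so that $A$ has slope $\lambda>1$, and let $v_*$ be its fixed point. Since $Q_w$ is non-degenerate, $Q_w(|v-v_*|>r)>0$ for some $r>0$. Put
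$$
R_n=-\log Q_w(|v-v_*|>\lambda^nr).
$$
By (A1), $\alpha^2R_{n+1}\le R_n+\log C'$, so $R_n=O(\alpha^{-2n})$. Assumption 4(a) and Markov's inequality give $R_n\ge c\lambda^n-C$. These bounds contradict each other when $\alpha^2>1/\lambda$.

Hence $a/\tilde a$ is constant. After rescaling, $A_w(v)=v+k(w)$, which is (2).

If $k$ equals a constant $k_0$, then $\mathbb E\{\tilde\psi(t,S_1)-e^{itk_0}\psi(t,S_1)\mid W\}=0$. Apply bounded completeness for each rational $t$. This shows that $\tilde V$ and $V+k_0$ have the same distribution given $S_1$. Since $\tilde h+ak_0=h$, the last claim follows. $\square$

### Proof of Theorem 1

Regard $\psi(t)$ and $\tilde\psi(t)$ as vectors in $\mathbb C^K$, and put $D(t)=\operatorname{diag}\{e^{itk(w)}\}$. Equation (2) becomes
$$
P\tilde\psi(t)=D(t)P\psi(t). \tag{A2}
$$
Write $P_I$ for the submatrix with rows in $I$. We use two facts.

First, suppose $k$ equals a constant $k_0$ on $K$ linearly independent rows. Then $\tilde\psi=e^{itk_0}\psi$. For small $t$ no entry of $P\psi(t)$ vanishes, so $k=k_0$ on all rows.

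Second, let $J$ be any set of $2K$ rows. For small $t$, the non-zero vector $(\psi,-\tilde\psi)$ is in the kernel of the square matrix $[D_J(t)P_J,\ P_J]$. Laplace expansion of its determinant along the first $K$ columns gives
$$
\sum_{I\subset J,\ |I|=K}\pm\det P_I\,\det P_{J\setminus I}\,\exp\Big\{it\sum_{w\in I}k(w)\Big\}=0. \tag{A3}
$$
Exponentials with distinct frequencies are linearly independent on any interval. So the total coefficient of the largest frequency in (A3) is zero.

**(a)** Suppose $k$ is not constant. Order the given $3K-2$ rows so that $k(1)\ge\cdots\ge k(3K-2)$. By the first fact, $k$ is not constant on the $K$ rows $K,\ldots,2K-1$. Hence $k(K)>k(2K-1)$.

Let $J$ consist of the first $K$ and the last $K$ rows. The largest frequency in (A3) is then attained only by $I=\{1,\ldots,K\}$, and its coefficient is non-zero. This is a contradiction. So $k$ is constant, and Lemma 1 applies because $P$ has rank $K$.

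**(b)** Fix $J=\{1,\ldots,2K\}$. Consider the partitions $J=J_+\cup J_0\cup J_-$ with
$$
|J_+|<K,\qquad |J_0|<K,\qquad |J_-|\le K.
$$
For each, form a $2K\times2K$ matrix from the rows $p_w$ of $P$. Its $w$th row is $(p_w,0)$ for $w\in J_+$, $(p_w,p_w)$ for $w\in J_0$, and $(0,p_w)$ for $w\in J_-$.

The determinant of this matrix is not the zero polynomial in $P$. To see this, choose disjoint sets $I_+,I_-\subset\{1,\ldots,K\}$ of sizes $K-|J_+|$ and $K-|J_-|$. This is possible because the sizes sum to $|J_0|<K$. Take as rows $p_w$ the unit vectors indexed by the complement of $I_+$ on $J_+$, by the complement of $I_-$ on $J_-$, and by $I_+\cup I_-$ on $J_0$. A kernel vector $(x,y)$ then has $x$ supported on $I_+$, $y$ supported on $I_-$, and $x+y=0$. So it is zero.

The determinant is homogeneous in each row of $P$, so it is also non-zero for almost every positive stochastic $P$. Therefore, for almost every $P$, all these determinants and all $K\times K$ minors of $P$ are non-zero. Take such a $P$, and suppose $k$ is not constant.

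Let $J_+$, $J_0$ and $J_-$ be the rows in $J$ where $k$ is above, equal to and below its $K$th largest value on $J$. The first fact gives $|J_0|<K$, so this is one of the partitions above. The largest frequency in (A3) comes from the sets $I$ with $J_+\subset I\subset J_+\cup J_0$. Its total coefficient is exactly the Laplace expansion of the determinant for this partition, which is non-zero. This contradiction and Lemma 1 prove (b).

**(c)** Let $e$ be the $K$th unit vector, and put $k=Pe$. For almost every $P$, the matrix $[\operatorname{diag}(k)P,\ -P]$ has rank $L$. It suffices to check one example. Take Binomial$(K-1,x_w)$ rows with distinct $x_w\in(0,1)$, so that $k(w)=x_w^{K-1}$. The columns then span the polynomials of degree at most $2K-2$, evaluated at $L\le2K-1$ points.

Let $\mathcal R$ be the ring of Fourier transforms of finite real signed measures with compact support. Because $(e^{itk}-1)/(it)=\int_0^ke^{itx}dx$, the matrix
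$$
B(t)=\Big[\frac{D(t)-I_L}{it}P,\ -P\Big]
$$
has entries in $\mathcal R$. The matrix $B(0)$ has rank $L$ and annihilates $x_0=(\mathbf 1,e)$. Choose a real matrix $H$ with $B(0)H=I_L$, and put
$$
x(t)=\det\{B(t)H\}\,x_0-H\operatorname{adj}\{B(t)H\}B(t)x_0.
$$
Then $x$ has entries in $\mathcal R$, $B(t)x(t)=0$ and $x(0)=x_0$.

Write $x=(\hat\lambda,\hat\eta)$, where $\lambda_s$ and $\eta_s$ are compactly supported signed measures with total masses $1$ and $e_s$. The equation $Bx=0$ says
$$
P(\hat\lambda+it\hat\eta)=D(t)P\hat\lambda. \tag{A4}
$$
Let $g$ be the Logistic density with scale $b$, and define
$$
f_s=g*\lambda_s,\qquad\tilde f_s=g*\lambda_s-g'*\eta_s.
$$
Since $|g'|\le g/b$, both $f_s/g$ and $\tilde f_s/g$ tend to one uniformly as $b\to\infty$. For large $b$, both $f_s$ and $\tilde f_s$ are therefore probability densities with exponential tails. Their characteristic functions are $\hat g\hat\lambda_s$ and $\hat g(\hat\lambda_s+it\hat\eta_s)$. So their means differ by $e_s$, and (A4) gives (A2).

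The representations $(h=0,f_s)$ and $(\tilde h=-k,\tilde f_s)$ thus generate the same data. Their values of $\mathbb E(Y_0\mid S_1=K)$ differ by $1-\mathbb E\{k(W)\mid S_1=K\}$, which is positive because $k<1$. $\square$

### Proof of Theorem 2

Define
$$
\Lambda(t,z)=\int\psi(t,s)p_z(s)\,\nu(ds),
$$
and define $\tilde\Lambda$ in the same way. Both are jointly continuous, holomorphic in $z$, and bounded in modulus by $\int|p_z|\,d\nu$. This bound does not depend on $t$. At $t=0$ both equal $M(z)=\int p_z\,d\nu$, which is positive on $\Theta$. By (2),
$$
\tilde\Lambda\{t,\theta(w)\}=e^{itk(w)}\Lambda\{t,\theta(w)\}\qquad(w\in\mathcal W_0,\ t\in\mathbb R).
$$
The set $\theta(\mathcal W_0)$ is dense in $\Theta$.

*Step 1: the shift is analytic.* Fix $\theta_0\in\Theta$. There are a complex ball $\Omega$ centered at $\theta_0$ and $t_0>0$ such that $\Lambda\ne0$ and $|\tilde\Lambda/\Lambda-1|<1$ on $[-t_0,t_0]\times\Omega$. Let $\ell(t,z)$ be the principal logarithm of $\tilde\Lambda/\Lambda$ there.

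If $\theta(w)\in\Omega$, then $\ell\{t,\theta(w)\}-itk(w)$ is continuous in $t$, lies in $2\pi i\mathbb Z$, and vanishes at $t=0$. So it is zero. Hence $k(w)=\kappa\{\theta(w)\}$, where $\kappa=\ell(t_0,\cdot)/(it_0)$ is holomorphic on $\Omega$.

By density, $\kappa$ is real at real points, and the local definitions agree where they overlap in $\Theta$. So $\kappa$ is real-analytic on $\Theta$. The identity theorem gives
$$
\tilde\Lambda(t,z)=e^{it\kappa(z)}\Lambda(t,z)\qquad\text{for all }t\in\mathbb R,\ z\in\Omega. \tag{A5}
$$

From now on let $\theta_0=\theta(w)$ for some $w\in\mathcal W_0$. For a real unit vector $u$, put
$$
F_t(\zeta)=\Lambda(t,\theta_0+\zeta u),\qquad \tilde F_t(\zeta)=\tilde\Lambda(t,\theta_0+\zeta u),
$$
$$
g(\zeta)=\kappa(\theta_0+\zeta u)-\kappa(\theta_0)=\sum_{n\ge1}g_n\zeta^n.
$$

*Step 2: if the family has growth $\gamma$, then $g$ is entire.* For $0<t\le t_0$, the functions $F_t$ and $\tilde F_t$ are entire and not identically zero. The meromorphic function
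$$
H_t=\tilde F_t'/\tilde F_t-F_t'/F_t
$$
has only simple poles, with integer residues. By (A5), it equals $itg'$ near zero. Hence $H_t=(t/t_0)H_{t_0}$ on $\mathbb C$.

A residue of $H_{t_0}$ therefore remains an integer after multiplication by any number in $(0,1]$. So it is zero, and $H_{t_0}$ has no poles. Thus $g$ extends to an entire function. By the identity theorem, $\tilde F_t=e^{it\{\kappa(\theta_0)+g\}}F_t$ on $\mathbb C$ for every real $t$.

*Step 3: the key inequality.* Let $r>0$ be small, or arbitrary if Step 2 applies. Let $N(r)$ be the maximum of $\int|p_{\theta_0+\zeta u}|\,d\nu$ over $|\zeta|=r$. On this circle,
$$
|F_t|\le N(r)\qquad\text{and}\qquad|F_t|\,e^{-t\operatorname{Im}g}=|\tilde F_t|\le N(r).
$$
Hence $\log|F_t|\le\log N(r)-(t\operatorname{Im}g)_-$, where $x_-=\max(-x,0)$.

The function $\operatorname{Im}g$ has mean zero on the circle, so the mean of $(t\operatorname{Im}g)_-$ is half the mean of $|t\operatorname{Im}g|$. The $n$th Fourier coefficient of $\operatorname{Im}g$ has modulus $|g_n|r^n/2$, and this is a lower bound for the mean of $|\operatorname{Im}g|$. Since $\log|F_t|$ is subharmonic,
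$$
\log|F_t(0)|\le\log N(r)-\tfrac14|t|\,|g_n|\,r^n\qquad(n\ge1,\ t\in\mathbb R). \tag{A6}
$$
The left side is tied to the data by $|F_t(0)|=M(\theta_0)\,|\varphi\{t/a(w)\mid w\}|$.

*Step 4: conclusions.* If $\kappa$ is not constant on the connected set $\Theta$, then $g_n\ne0$ for some $u$ and $n$. Fixing a small $r$ in (A6) gives (3). This proves (a).

Under growth $\gamma$, we have $\log N(r)\le Cr^\gamma$ for $r\ge1$, with $C$ free of $t$. By Assumption 4(a), $\varphi(\cdot\mid w)$ is real-analytic, so $F_t(0)\ne0$ for arbitrarily large $t$. For such a $t$ and for $n\ge\gamma$, divide (A6) by $r^n$ and let $r\to\infty$. This gives $|t|\,|g_n|\le4C$, and letting $t\to\infty$ gives $g_n=0$.

As $u$ is arbitrary, all Taylor terms of $\kappa$ of degree at least $\gamma$ vanish. So $\kappa$ is a polynomial of degree less than $\gamma$. If it is not constant, (A6) gives
$$
\log|F_t(0)|\le Cr^\gamma-c|t|r\qquad(r\ge1).
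$$
Taking $r=\{c|t|/(2C)\}^{1/(\gamma-1)}$ for large $|t|$ gives (4). This proves (b).

In each case of (c), parts (a) and (b) force $k$ to be constant, and Lemma 1 applies. $\square$

### Proof of Theorem 3

Take $p_z$ to be the $N(z,\sigma^2)$ density continued to complex $z$, and put $\theta_0=\theta(w_0)$. Then
$$
|\Lambda(t,x+iy)|\le e^{y^2/(2\sigma^2)},\qquad\chi(x,t)=e^{-\sigma^2x^2/2}\Lambda(t,\theta_0+i\sigma^2x). \tag{A7}
$$

**(a)** By Theorem 2(b) with $\gamma=2$, an undetectable shift is affine in $\theta(w)$. After adding a constant to $\tilde V$, we have $k(w)=\beta\{\theta(w)-\theta_0\}$ and
$$
\tilde\Lambda(t,z)=e^{it\beta(z-\theta_0)}\Lambda(t,z)\qquad(z\in\mathbb C). \tag{A8}
$$
By (A7), $\tilde\chi(x,t)=\chi(x,t)e^{-\beta\sigma^2xt}$. So $\beta\in\mathcal B$.

Conversely, let $\beta\in\mathcal B$, and let $(\tilde\xi,\tilde V)$ have this characteristic function. Setting $t=0$ shows that $\tilde\xi\sim N(0,\sigma^2)$. Let $\tilde G(\cdot\mid s)$ be the distribution of $\tilde V$ given $\theta_0+\tilde\xi=s$. By (A7), equation (A8) holds on the line $\theta_0+i\mathbb R$, and hence on $\mathbb C$. So $\tilde G$, together with $\tilde a=a$ and $\tilde h=h-\beta a(\theta-\theta_0)$, is a representation.

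To compute its PCEs, differentiate $\tilde\chi$ in $t$ at zero. Using $\mathbb E(\xi e^{ix\xi})=i\sigma^2xe^{-\sigma^2x^2/2}$, we get
$$
\mathbb E\{\tilde m(\theta_0+\xi)e^{ix\xi}\}=\mathbb E[\{m(\theta_0+\xi)+\beta\xi\}e^{ix\xi}]\quad\text{for all }x,
$$
where $m$ and $\tilde m$ are the conditional means of $V$ and $\tilde V$ given $S_1$. By Fourier uniqueness,
$$
\tilde m(s)=m(s)+\beta(s-\theta_0). \tag{A9}
$$
So $\mathbb E(Y_0\mid S_1=s,W=w)$ increases by $\beta a(w)\{s-\theta(w)\}$.

**(b)** Let $\beta,\beta'\in\mathcal B$ and $\delta=\beta'-\beta$. Write $\Lambda_\beta$ for the right side of (A8). The bound in (A7) applies to both $\Lambda_\beta$ and $\Lambda_{\beta'}$, so
$$
\log|\Lambda_\beta(t,x+iy)|\le\frac{y^2}{2\sigma^2}+\min(0,t\delta y).
$$
On the lines $y=t\delta\sigma^2/2$ and $y=-t\delta\sigma^2/2$, the right side equals $t^2\delta^2\sigma^2/8$ and $-3t^2\delta^2\sigma^2/8$. The function is bounded between them. The three-lines theorem gives
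$$
|\Lambda(t,x)|=|\Lambda_\beta(t,x)|\le e^{-t^2\delta^2\sigma^2/8}\qquad(x\in\mathbb R).
$$
Therefore $|\varphi(t\mid w)|\le\exp\{-t^2a(w)^2\delta^2\sigma^2/8\}$ for all $t$. This is the inequality $a(w)|\delta|\sigma\le2\sigma_*(w)$.

**(c)** Let the control outcome be $N\{\mu(w),v^2\}$, so that $\sigma_*=v$. For each $|b|\le v/\sigma$, take $a=1$, $h=\mu-b\theta$ and $V=bS_1+\epsilon$, with independent $\epsilon\sim N(0,v^2-b^2\sigma^2)$. Each of these is a representation, and their slopes fill an interval of length $2v/\sigma$. $\square$

### Proof of Theorem 4

We use two classical facts. The first is Kreĭn's theorem (Rosenblum and Rovnyak, 1994, Chapter 6). Suppose an entire function $f\not\equiv0$ is a quotient of bounded holomorphic functions in each of the half-planes $\operatorname{Re}z>0$ and $\operatorname{Re}z<0$. Then $f$ has exponential type, equal to the larger of the two numbers $\limsup_{x\to\infty}x^{-1}\log|f(\pm x)|$. The second is that an entire function of exponential type zero that is bounded on a line is constant (Boas, 1954, Chapter 6).

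Take two models that fit the data, and put $k=h-\tilde h$. Given $W=w$, the variables $\tilde V$ and $V+k(w)$ have the same distribution. Define the entire functions
$$
M_j(z)=\int m_je^{zT}d\nu,\qquad\tilde M_j(z)=\int\tilde m_je^{zT}d\nu.
$$
First moments give $k(w)=\kappa\{\theta(w)\}$, where $\kappa=(\tilde M_1-M_1)/M$ is meromorphic. Second and third moments give
$$
\tilde M_2=M_2+2\kappa M_1+\kappa^2M,\qquad\tilde M_3=M_3+3\kappa M_2+3\kappa^2M_1+\kappa^3M.
$$
These hold on a dense subset of $\Theta$, and hence as meromorphic identities on $\mathbb C$. Eliminating $M_1$ gives
$$
\kappa^3M=3\kappa(M_2+\tilde M_2)-2(\tilde M_3-M_3).
$$
A pole of $\kappa$ would be a simple pole at a simple zero of $M$. The left side would have a double pole there, and the right side at most a simple pole. So $\kappa$ is entire.

Let $|T|\le b$. The numerator and denominator of $\kappa$ become bounded in the right half-plane after multiplication by $e^{-bz}$, and in the left half-plane after multiplication by $e^{bz}$. On the real axis, $\kappa$ is a weighted average of the bounded function $\tilde m_1-m_1$. By the two facts above, $\kappa$ is constant.

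Completeness now shows that $\tilde m_1-m_1$ equals the same constant. Hence $\tilde h+\tilde m_1=h+m_1$. $\square$

### Proof of Theorem 5

Condition on $S_z=s$. Assumption 2 gives $Y_z=h_z(s,W)+a_z(s,W)V_z$ with $V_z\perp\!\!\!\perp W\mid S_{1-z}$, which is model (1). The distribution of $(S_{1-z},W)$ is identified by hypothesis. By Assumption 1, the distribution of $Y_z$ given $W$ is that of $Y$ given $(Z=z,S=s,W)$.

These are the only inputs to the proofs for Section 3. So in case (b), $\mathbb E(Y_z\mid S_z=s,S_{1-z},W)$ is identified. In case (a) it is observed directly. Doing this for $z=0,1$ identifies the PCEs. $\square$

## Appendix B: Proofs of the corollaries and propositions

### B.1 Proofs of the corollaries

*Proof of Corollary 1.* By Example 4, both families are complete and have growth 1. Theorem 2(b) makes every undetectable shift constant, and Lemma 1 applies. $\square$

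*Proof of Corollary 2.* Take a second representation with constant conditional variance, and let $\beta$ be as in (A9). Let $v$ and $\tilde v$ be the two conditional variances. By (2), $V$ and $\tilde V$ have the same variance given $W$. Hence
$$
2\beta\operatorname{cov}_\theta\{m(S_1),S_1\}+\beta^2\sigma^2=v-\tilde v
$$
for $\theta$ in a dense subset of $\Theta$, where the subscript refers to $S_1\sim N(\theta,\sigma^2)$.

The function $\mathbb E_\theta m(S_1)$ is analytic in $\theta$, and the covariance is $\sigma^2$ times its derivative. If $\beta\ne0$, then $\mathbb E_\theta m(S_1)$ is affine in $\theta$. Completeness of the Normal family then makes $m$ affine almost everywhere, contrary to the hypothesis. So $\beta=0$. $\square$

*Proof of Corollary 3.* The $(1,0)$ and $(0,1)$ problems each contain one stratum. The $(1,1)$ and $(0,0)$ problems each contain two, and the displayed ratios are their mixing proportions. Rows with distinct proportions are linearly independent. So Theorem 1(a) applies with $K=2$, and Theorem 5 completes the proof. $\square$

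*Proof of Corollary 4.* Given $S_z=s$ and $W$, the variable $S_{1-z}$ is Normal with variance $\sigma_{1-z}^2(1-\rho^2)$. Its mean is the displayed index plus $\rho\sigma_{1-z}s/\sigma_z$. The distribution of $W$ given $S_z=s$ has the same null sets as its marginal distribution, so Assumption 5 holds in each $(z,s)$ problem.

Theorem 3(a) gives the first claim. A characteristic function bounded by $e^{-ct^2}$ has an entire density, by Fourier inversion. The last hypothesis therefore gives $\sigma_*=0$, and Theorems 3(b) and 5 give the second claim. $\square$

### B.2 Proofs of the propositions

*Proof of Proposition 1.* With bounded likelihood ratios, (A1) holds with $\alpha=1$. Suppose $k$ is not constant, and choose $w,w'$ with $\delta=k(w)-k(w')>0$. Then $A$ is translation by $\delta$, and
$$
Q_w(y,\infty)\le CQ_w(y+\delta,\infty)\quad\text{for all }y.
$$
Iterating gives $Q_w(y+n\delta,\infty)\ge C^{-n}Q_w(y,\infty)$. So the moment generating function of $Q_w$ is infinite for large positive arguments. Exchanging $w$ and $w'$ and using the sets $(-\infty,y)$ shows that the moment generating function of $Q_{w'}$ is infinite for large negative arguments. Either version of the hypothesis is contradicted. Hence $k$ is constant, and Lemma 1 applies. $\square$

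*Proof of Proposition 2.* Let $q$ be the standard Logistic density. One representation has $h=0$, $a=1$ and $V\sim q$ independent of $S_1$. We construct a second.

Put $b_n=\mathbb E e^{in\xi}$. For $t$ and Logistic distributions, there are $c,R>0$ with $|b_n|\ge ce^{-R|n|}$ for all integers $n$. The logarithmic derivative $q'/q=-\tanh(\cdot/2)$ is bounded on the strip $|\operatorname{Im}y|\le1$. So for small $\varepsilon$, the periodic function
$$
\theta\mapsto q\{y-\varepsilon\kappa(\theta)\}/q(y)-1
$$
is holomorphic and bounded by $C\varepsilon$ on $|\operatorname{Im}\theta|\le R+1$, uniformly in real $y$. Its Fourier coefficients therefore satisfy $|c_n(y)|\le C\varepsilon e^{-(R+1)|n|}$. They also satisfy $\int q(y)c_n(y)\,dy=0$, because every translate of $q$ integrates to one.

Define
$$
\tilde q(y\mid s)=q(y)\Big\{1+\sum_{n\in\mathbb Z}c_n(y)e^{ins}/b_n\Big\}.
$$
The series is real and uniformly $O(\varepsilon)$. So $\tilde q(\cdot\mid s)$ is a probability density for small $\varepsilon$. Averaging over $s=\theta+\xi$ gives $q\{y-\varepsilon\kappa(\theta)\}$. Hence $\tilde q$ with $\tilde h=-\varepsilon\kappa(\theta)$ is a representation.

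Its conditional mean is $\tilde m(s)=\varepsilon\sum_n\kappa_ne^{ins}/b_n$, where the $\kappa_n$ are the Fourier coefficients of $\kappa$. The resulting change in $\mathbb E(Y_0\mid S_1,W)$ is
$$
D=\tilde m(S_1)-\mathbb E\{\tilde m(S_1)\mid W\}.
$$
If $\kappa$ is not constant, then $\mathbb E\{D\,\tilde m(S_1)\}=\mathbb E[\operatorname{var}\{\tilde m(S_1)\mid W\}]>0$. So $\mathbb E(D\mid S_1)$ is not almost surely zero, and the PCEs differ. $\square$
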